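\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\MMD}{\operatorname{MMD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Guarantees for\\ Representative and Diverse Sample Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Representative and Diverse Sample Selection (RDSS), due to Shao et al., chooses which data to label by minimizing a criterion called $\alpha$-MMD. Its theory consists of a generalization bound and a finite-sample-error bound for the selection algorithm GKHR. We give short, self-contained proofs of both. The error bound follows from one average over the unselected points and one expansion of a square. This argument needs no inverse Gram matrix, optimal weights or recurrence lemma. It also removes the original assumption on the run of the algorithm and halves the leading constant. The generalization bound, as originally stated, follows from the triangle inequality and boundedness of the loss. We show that its constant cannot be made uniform in the sample, and prove a corrected uniform bound with one application of the Cauchy--Schwarz inequality.
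\end{abstract}

\section{Introduction}

When only $m$ of $n$ samples can be labelled, the choice of those samples affects what is learned. Shao et al.~\cite{shao} make this choice with Generalized Kernel Herding without Replacement (GKHR), which approximately minimizes the $\alpha$-Maximum Mean Discrepancy ($\alpha$-MMD). Two theorems support their method. Their Theorem~5.4 bounds the difference in risk between the selected and the full data in terms of $\alpha$-MMD. Their Theorem~5.6 shows that the squared $\alpha$-MMD attained by GKHR exceeds that of the full dataset by at most $O(\log m/m)$.

The proof of the latter theorem in~\cite{shao} is the only one we know. It passes to weight vectors, inverts the Gram matrix to find the optimal signed weights, and recentres the objective at those weights. The recentring identity and a lemma that solves the resulting recurrence are both taken from Pronzato~\cite{pronzato}. Since GKHR cannot reuse a point, the proof also assumes that enough points of below-average score exist at every step.

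We avoid all of these ingredients. The score minimized by GKHR is affine in the feature vector. Its sum over the unselected points is therefore determined by its values at the mean of all points and at the mean of the selected points. Both values are known, and this makes the assumption unnecessary.

This article contributes the following:
\begin{itemize}
\item We prove the finite-sample-error bound of~\cite{shao} directly, without its assumption and with a smaller error term. The proof covers every bounded kernel, every real $\alpha$ and every budget $m\le n$ (Theorem~\ref{thm:gkhr}).
\item We prove the generalization bound of~\cite{shao} as stated, and a version whose constant is independent of the sample, without structure theorems for sums or products of kernel spaces (Theorem~\ref{thm:gen}).
\item We show by example that uniformity in the sample requires changing both the kernel and the exponent in the original generalization bound (Appendix~\ref{app:ex}).
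\end{itemize}

\section{Related Work}

\paragraph{Herding with Replacement}
Kernel herding~\cite{chen} is a Frank--Wolfe method~\cite{bach}, and our use of the tangent plane of the objective comes from that interpretation. The bound in~\cite{shao} is modelled on \cite[Theorem~1]{pronzato}, whose error term is $B(2+\log m)/(m+1)$. There $B=2K$ for nonnegative kernels and $B=4K$ in general, where $K$ bounds the diagonal of the kernel. Riabiz et al.~\cite{riabiz} and Teymur et al.~\cite{teymur} analyse greedy discrepancy minimization by an induction in feature space that produces a harmonic sum, as ours does. Phillips and Tai~\cite{phillips} compare the chosen point with an average point when the target is the data mean. All these analyses allow repeated points.

\paragraph{Herding without Replacement}
In a zero-sum family of vectors, the unused vectors add up to minus the current partial sum, so one of them has nonpositive inner product with it. This is a classical device in the rearrangement of series (see~\cite{kadets} for that subject), and it handles $\alpha=1$. Our averaging step adapts it to a target different from the data mean. A recent bound for a related rule without replacement \cite[Lemma~1]{kang} assumes, like~\cite{shao}, that the remaining pool contains a suitable candidate.

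\paragraph{Risk Bounds by Discrepancy}
The core-set view of sample selection is from~\cite{sener}. Bounding a difference of means by a norm times the MMD is standard~\cite{gretton}. Its application to the squared loss through conditional moments is due to Shalit et al.~\cite{shalit} and is followed in~\cite{shao}. Theorem~\ref{thm:gen}(b) shortens and corrects the argument of~\cite{shao}; the underlying idea belongs to these works.

\section{Problem Setup}

The data are $\mathbf X_n=(x_1,\dots,x_n)$ in a space $\mathcal X$. A selection is a nonempty index set $\mathcal I\subset[n]$, with samples $\mathbf X_{\mathcal I}$. A kernel $k$ is a real symmetric positive semidefinite function with $0<K:=\sup_x k(x,x)<\infty$. It may take negative values. Its reproducing kernel Hilbert space (RKHS) has the feature map $\phi(x)=k(\cdot,x)$. Put
\[
\mu=\frac1n\sum_{i=1}^n\phi(x_i),\qquad
w_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\phi(x_i),\qquad
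\overline K=\|\mu\|^2=\frac1{n^2}\sum_{i,j}k(x_i,x_j).
\]
Being averages of feature vectors, $\mu$ and $w_{\mathcal I}$ have norm at most $\sqrt K$. The kernel is \emph{characteristic} if distinct probability distributions have distinct mean feature vectors.

\section{Representative and Diverse Sample Selection}

\subsection{Selection Criterion}
In this notation, the criterion of \cite[Eq.~(6)]{shao} is
\[
\MMD_{k,\alpha}(\mathbf X_{\mathcal I},\mathbf X_n)=\|w_{\mathcal I}-\alpha\mu\|,
\]
and $\MMD_k=\MMD_{k,1}$ is the usual MMD. We omit the arguments when they are clear. For $\alpha\le1$, the triangle inequality gives
\begin{equation}\label{eq:tri}
\MMD_k\le D_{k,\alpha}:=\MMD_{k,\alpha}+(1-\alpha)\sqrt K.
\end{equation}

\subsection{Sampling Algorithm}
GKHR \cite[Algorithm~1]{shao} starts from $\mathcal I_0=\emptyset$ and $w_0=0$. For $p=0,\dots,m-1$ it sets
\begin{equation}\label{eq:gkhr}
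i_{p+1}\in\mathop{\arg\min}_{i\in[n]\setminus\mathcal I_p}\ip{w_p-\alpha\mu}{\phi(x_i)},\qquad
\mathcal I_{p+1}=\mathcal I_p\cup\{i_{p+1}\},\qquad w_{p+1}=w_{\mathcal I_{p+1}}.
\end{equation}
Ties are broken arbitrarily. The function $w_p$ is called $S_p$ in~\cite{shao}.

\section{Theoretical Analysis}

\subsection{Generalization Bounds}
Let $T=((x_i,y_i))_{i\in[n]}$ be a sample from $(X,Y)$, with $Y$ real, and let $S\subset T$ be the selected part. Write $\eta(x)=\mathbb E(Y\mid X=x)$ and $s(x)=\operatorname{Var}(Y\mid X=x)$. The following collects Assumptions~5.1--5.3 of~\cite{shao}.

\begin{assumption}\label{as}
There are RKHSs $\mathcal H_1,\mathcal H_2,\mathcal H_3$ with bounded kernels $k_1,k_2,k_3$ such that $\|h\|_{\mathcal H_1}\le K_h$ for every hypothesis $h$, $\|\eta\|_{\mathcal H_2}\le K_m$ and $\|s\|_{\mathcal H_3}\le K_s$.
\end{assumption}

As in the proof in~\cite{shao}, the risks $\widehat R_T(h)$ and $\widehat R_S(h)$ are the averages, over the inputs of $T$ and $S$, of the conditional squared loss
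\begin{equation}\label{eq:loss}
\ell_h(x)=\mathbb E[(Y-h(x))^2\mid X=x]=h(x)^2-2h(x)\eta(x)+s(x)+\eta(x)^2.
\end{equation}
For a scalar or vector function $u$ on $\mathcal X$, let $\delta(u)$ be its average over the inputs of $T$ minus its average over those of $S$. Thus $\widehat R_T(h)-\widehat R_S(h)=\delta(\ell_h)$.

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as} hold, let $0\le\alpha\le1$, and put $k=k_1^2+k_1k_2+k_3$ and $k_+=k+k_2^2$.

\textup{(a)} If $k$ is characteristic, as is assumed throughout~\cite{shao}, there is $K_c>0$ such that
\[
|\widehat R_T(h)-\widehat R_S(h)|\le K_c\bigl(\MMD_{k,\alpha}+(1-\alpha)\sqrt K\bigr)^2.
\]
For fixed $T$, one constant serves all $S,h,\alpha$. For fixed $\alpha<1$, one constant serves all $S,T,h$.

\textup{(b)} Let $c=(K_h^4+4K_h^2K_m^2+K_s^2)^{1/2}$ and $c_+=(c^2+K_m^4)^{1/2}$. For all $S,T,h,\alpha$,
\[
|\delta(\ell_h-\eta^2)|\le c\,\MMD_k\le c\,D_{k,\alpha},\qquad
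|\widehat R_T(h)-\widehat R_S(h)|\le c_+\MMD_{k_+}\le c_+D_{k_+,\alpha}.
\]
\end{theorem}

Part~(a) contains \cite[Theorem~5.4]{shao}, where $K_c$ is chosen after $S$ and $T$. That order of quantifiers makes the statement easy to prove, and at $\alpha=1$ the dependence on $T$ cannot be removed (Appendix~\ref{app:ex}).

Part~(b) carries the quantitative content. The calculation in~\cite{shao} omits the term $\eta^2$ of~\eqref{eq:loss} and arrives at the first power of the MMD. It thus yields the first bound in~(b), with the constant $K_h^2+2K_hK_m+K_s\ge c$. The second bound restores the omitted term.

\subsection{Finite-Sample-Error Bound for GKHR}
Let $C_\alpha^2=(1-\alpha)^2\overline K$, the squared $\alpha$-MMD of the full dataset. Let $H_j=\sum_{p=1}^j1/p$, with $H_0=0$.

\begin{theorem}\label{thm:gkhr}
For every kernel $k$, every real $\alpha$ and every $1\le m\le n$, the output of GKHR satisfies
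\[
\MMD_{k,\alpha}^2(\mathbf X_{\mathcal I_m},\mathbf X_n)
\le C_\alpha^2+K\,\frac{2+H_{m-1}}{m}
\le C_\alpha^2+2K\,\frac{2+\log m}{m+1}.
\]
\end{theorem}

The outer inequality is \cite[Theorem~5.6]{shao}. There it is conditional on Assumption~5.5 of that paper, which requires at least $p+1$ points to score no more than the average after each step $1\le p<m$. No such condition is needed here. Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Choice of Kernel and Hyperparameter}
Theorem~\ref{thm:gkhr} does not require a radial kernel, so it applies to $k_+$. Let $K_+=\sup_xk_+(x,x)$, and take $1-1/\sqrt m\le\alpha\le1$, which includes the range recommended in~\cite{shao}. GKHR run with $k_+$ then gives $\MMD_{k_+,\alpha}^2\le K_+(4+\log m)/m$. By Theorem~\ref{thm:gen}(b), its output $S$ satisfies
\[
\sup_h|\widehat R_T(h)-\widehat R_S(h)|\le c_+\sqrt{\frac{K_+}{m}}\,\Bigl(1+\sqrt{4+\log m}\Bigr)
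\]
for every dataset and every budget, under Assumption~\ref{as} alone.

\section{Conclusion}
Both guarantees for RDSS follow from elementary calculations with mean feature vectors. For GKHR, averaging over the points that are still available gives a proof that is both shorter than the original and unconditional.

\begin{thebibliography}{99}\small
\bibitem{bach} F.~Bach, S.~Lacoste-Julien, and G.~Obozinski. On the equivalence between herding and conditional gradient algorithms. In \emph{ICML}, 2012. arXiv:1203.4523.
\bibitem{chen} Y.~Chen, M.~Welling, and A.~Smola. Super-samples from kernel herding. In \emph{UAI}, 2010. arXiv:1203.3472.
\bibitem{gretton} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf, and A.~Smola. A kernel two-sample test. \emph{JMLR}, 13:723--773, 2012.
\bibitem{kadets} M.~I. Kadets and V.~M. Kadets. \emph{Series in Banach Spaces: Conditional and Unconditional Convergence}. Birkh\"auser, 1997.
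\bibitem{kang} S.~Kang, Z.~Tu, and S.~Lee. Server-side surrogate replay for federated class-incremental learning. arXiv:2609.38833, 2026.
\bibitem{phillips} J.~M. Phillips and W.~M. Tai. Improved coresets for kernel density estimates. In \emph{SODA}, 2018. arXiv:1710.04325.
\bibitem{pronzato} L.~Pronzato. Performance analysis of greedy algorithms for minimising a maximum mean discrepancy. arXiv:2101.07564, 2021.
\bibitem{riabiz} M.~Riabiz, W.~Chen, J.~Cockayne, P.~Swietach, S.~A. Niederer, L.~Mackey, and C.~J. Oates. Optimal thinning of MCMC output. \emph{J. R. Stat. Soc. B}, 84, 2022. arXiv:2005.03952.
\bibitem{sener} O.~Sener and S.~Savarese. Active learning for convolutional neural networks: A core-set approach. In \emph{ICLR}, 2018.
\bibitem{shalit} U.~Shalit, F.~D. Johansson, and D.~Sontag. Estimating individual treatment effect: generalization bounds and algorithms. In \emph{ICML}, 2017.
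\bibitem{shao} Q.~Shao, J.~Kang, Q.~Chen, Z.~Li, H.~Xu, Y.~Cao, J.~Liang, and J.~Wu. Enhancing semi-supervised learning via representative and diverse sample selection. In \emph{NeurIPS}, 2024. arXiv:2409.11653.
\bibitem{teymur} O.~Teymur, J.~Gorham, M.~Riabiz, and C.~J. Oates. Optimal quantisation of probability measures using maximum mean discrepancy. In \emph{AISTATS}, 2021. arXiv:2010.07064.
\end{thebibliography}

\appendix

\section{Proof of Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
(a) By the reproducing property, $h,\eta,s$ are uniformly bounded. So all losses lie in some interval $[0,M]$ with $M>0$, and the two risks differ by at most $M$. If $\MMD_k=0$, the empirical input distributions agree, and so do the risks. Otherwise~\eqref{eq:tri} gives $D_{k,\alpha}\ge d$, where $d$ is the least positive value of $\MMD_k$ over the finitely many $S\subset T$. Take $K_c=M/d^2$. For fixed $\alpha<1$ we may use $d=(1-\alpha)\sqrt K$ instead.

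(b) Let $\psi_j=k_j(\cdot,x)$. In the orthogonal direct sum $(\mathcal H_1\otimes\mathcal H_1)\oplus(\mathcal H_1\otimes\mathcal H_2)\oplus\mathcal H_3$, put
\[
\Phi(x)=(\psi_1\otimes\psi_1,\ \psi_1\otimes\psi_2,\ \psi_3),\qquad
\theta=(h\otimes h,\ -2h\otimes\eta,\ s).
\]
The defining rule $\ip{a\otimes b}{a'\otimes b'}=\ip a{a'}\ip b{b'}$ gives $\ip\theta{\Phi(x)}=\ell_h(x)-\eta(x)^2$, $\|\theta\|\le c$ and $\ip{\Phi(x)}{\Phi(x')}=k(x,x')$. The last identity implies $\|\delta(\Phi)\|=\|\delta(\phi)\|=\MMD_k$. By Cauchy--Schwarz,
\[
|\delta(\ell_h-\eta^2)|=|\ip\theta{\delta(\Phi)}|\le c\,\MMD_k.
\]
Appending the coordinate $\psi_2\otimes\psi_2$ to $\Phi$ and $\eta\otimes\eta$ to $\theta$ gives $|\delta(\ell_h)|\le c_+\MMD_{k_+}$ in the same way. Now apply~\eqref{eq:tri} to each kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gkhr}]
Number the data so that GKHR selects $x_1,\dots,x_m$ in this order, and write $\phi_i=\phi(x_i)$. Define the excess error and its tangent plane at $w_p$ by
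\[
\Delta(v)=\|v-\alpha\mu\|^2-C_\alpha^2,\qquad L_p(v)=\Delta(v)-\|v-w_p\|^2.
\]
The function $L_p$ is affine, with linear part $2\ip{w_p-\alpha\mu}{\cdot}$. Also $L_p(w_p)=\Delta(w_p)$ and $L_p(\mu)\le\Delta(\mu)=0$.

\emph{Averaging.} By~\eqref{eq:gkhr}, $\phi_{p+1}$ minimizes $L_p$ among the $n-p$ unselected points. Hence, for $0\le p<m$,
\begin{equation}\label{eq:avg}
(n-p)L_p(\phi_{p+1})\le\sum_{i>p}L_p(\phi_i)=nL_p(\mu)-pL_p(w_p)\le-p\Delta(w_p).
\end{equation}

\emph{Expanding a square.} Put $E_p=p\Delta(w_p)+\|w_p\|^2=(p+1)\|w_p\|^2+pL_0(w_p)$. For $1\le p<m$, since $p(p+2)\le(p+1)^2$,
\[
(p+2)\|w_{p+1}\|^2\le\frac{\|pw_p+\phi_{p+1}\|^2}{p}\le p\|w_p\|^2+2\ip{w_p}{\phi_{p+1}}+\frac Kp.
\]
Add the identity $(p+1)L_0(w_{p+1})=pL_0(w_p)+L_0(\phi_{p+1})$. As $L_p(v)=L_0(v)+2\ip{w_p}v-\|w_p\|^2$, this gives the first inequality in
\[
E_{p+1}\le E_p+L_p(\phi_{p+1})+\frac Kp
\le E_p-\frac{E_p-\|w_p\|^2}{n-p}+\frac Kp
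\le\max\{E_p,K\}+\frac Kp.
\]
The second is~\eqref{eq:avg}. The third bounds a convex combination of $E_p$ and $\|w_p\|^2\le K$.

\emph{Summing.} By~\eqref{eq:avg} with $p=0$, we have $E_1=2\|\phi_1\|^2+L_0(\phi_1)\le2K$. Induction gives $m\Delta(w_m)\le E_m\le K(2+H_{m-1})$, which is the first claim. The second follows from $2+H_{m-1}\le2H_m$, which holds because $1/p\le2/(p+1)$, and from
\begin{equation}\label{eq:harm}
\frac{m+1}{m}H_m=H_m+\frac{H_m}{m}\le(1+\log m)+1.\qedhere
\end{equation}
\end{proof}

The next two remarks cover alternative readings of the statements in~\cite{shao}.

\medskip\noindent\textbf{Remark 1 (observed labels).}
Suppose the risks average the observed losses $(y_i-h(x_i))^2$, and the inputs are distinct. The proof of Theorem~\ref{thm:gen}(a) for fixed $T$ still applies: these finitely many losses are bounded uniformly in $h$, and $\MMD_k=0$ forces $S=T$. Distinctness is needed only at $\alpha=1$, where two equal inputs with different labels can give different risks and zero MMD.

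\medskip\noindent\textbf{Remark 2 (arbitrary first point).}
The iteration \cite[Eq.~(8)]{shao}, unlike Algorithm~1 there, leaves the first point free. The original bound also holds for this variant when $k\ge0$ and $0\le\alpha\le1$, the setting that justifies the constant $2K$ in the original proof. Indeed, then $\Delta(w_1)\le2K$ and $\|\phi_{p+1}-w_p\|^2\le2K$. The definition of $L_p$ and~\eqref{eq:avg} give, for $1\le p<m$,
\[
(p+1)\Delta(w_{p+1})=p\Delta(w_p)+L_p(\phi_{p+1})+\frac{\|\phi_{p+1}-w_p\|^2}{p+1}
\le\max\{p\Delta(w_p),0\}+\frac{2K}{p+1}.
\]
So $m\Delta(w_m)\le2KH_m$, and~\eqref{eq:harm} finishes the argument.

\section{Counterexamples to a Uniform Constant}\label{app:ex}
Both examples have $\alpha=1$, $n=2$ and $m=1$, and use $g(x,x')=e^{-(x-x')^2}$. Their labels are noiseless, so conditional and observed losses coincide. Assumption~\ref{as} holds with $K_h=K_m=K_s=1$. All kernels are strictly positive definite and characteristic. This is because $g$ gives positive energy to every nonzero finite signed measure, as does $g^2$, and bounded positive weights and sums preserve that property.

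\paragraph{The kernel must change.}
Let $X$ be uniform on $\mathcal X=(0,1)$ and let $b(x)=x(1-x)$. Take $k_2=g$ and $k_1(x,x')=k_3(x,x')=b(x)b(x')g(x,x')$. Let $Y=g(X,1/4)$ and $h=0$. From the inputs $t$ and $1-t$, select $t$. As $t\downarrow0$,
\[
|\widehat R_T(h)-\widehat R_S(h)|\to\tfrac12\bigl(e^{-1/8}-e^{-9/8}\bigr)>0,\qquad
\MMD_k^2\le b(t)^4+2b(t)^2\to0.
\]
Thus no positive power of $\MMD_k$ bounds the risk difference with a constant independent of $T$.

\paragraph{The exponent must change.}
Let $X$ be standard normal, $Y=0$, $k_1=k_2=k_3=g$ and $h=g(\cdot,0)$. From the inputs $1$ and $1+t$, select $1$. As $t\downarrow0$,
\[
|\widehat R_T(h)-\widehat R_S(h)|=\tfrac12\bigl(e^{-2}-e^{-2(1+t)^2}\bigr)\sim2e^{-2}t,
\]
whereas $\MMD_k^2\le\MMD_{k_+}^2=\tfrac12(4-3e^{-2t^2}-e^{-t^2})\le\tfrac72t^2$. Thus no exponent larger than $1$ gives a uniform bound, for either kernel.

\section{Limitation}
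We do not claim that the logarithm in Theorem~\ref{thm:gkhr} is necessary. At $\alpha=1$, the classical zero-sum argument already gives $O(1/m)$. Theorem~\ref{thm:gen}(b) concerns the conditional squared loss and does not control fluctuations caused by label noise.

\end{document}
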